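\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\begin{document}

\title{Distribution-Free Secret Key and Private Key Constructions with Perfect Secrecy for Multiterminal Source Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ye and Narayan (2005) constructed secret and private keys of rate close to capacity, with exact uniformity and zero leakage, for four binary source models with known statistics. We obtain such keys for arbitrary finite alphabets and correlations, from one interactive protocol that does not depend on the source. The key is shared by all the terminals, or by a subset and kept private from all the rest. Every terminal's copy of it is exactly uniform and exactly secret under every exchangeable source law. For each such law and each block length $n$, the protocol comes within $O(\log n)$ bits of any protocol that knows the law and is allowed approximate secrecy, and its error probability exceeds that protocol's error plus leakage by at most $1/n$. A logarithmic loss is unavoidable. For strictly positive memoryless sources and rates near capacity, its error exponent is the best compatible with distribution-free perfect secrecy. The protocol is not computationally efficient. A concatenated version runs in linear time at any fixed gap from capacity, has exponentially small error for memoryless sources, and retains exact uniformity and secrecy for the key of one designated terminal.
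\end{abstract}

\section{Introduction}

Terminals that observe correlated signals can use a public discussion to agree on a key about which a listener learns almost nothing \cite{Mau93,AhlCsi93}. Csisz\'ar and Narayan \cite{CsiNar04} found the best key rates when $d\geq 2$ terminals observe the components $X_1,\ldots,X_d$ of a discrete memoryless multiple source (DMMS) with probability mass function (pmf) $P$. We are concerned with two of their problems.

\noindent (i) A {\it secret key} (SK) is to be shared by all $d$ terminals and hidden from an eavesdropper who hears the discussion.

\noindent (ii) A {\it private key} (PK) is to be shared by the terminals in a set $A$. The remaining terminals assist, but the key must also be hidden from them.

Both are covered by writing $A=\{1,\ldots,m\}$, $2\leq m\leq d$, and $Z=(X_{m+1},\ldots,X_d)$, with $Z$ constant in case (i). The capacity is $H(X_A|Z)$ minus the least total rate of Slepian-Wolf (SW) communication that lets every terminal in $A$ recover $X_A$, given $Z$ \cite{CsiNar04}. By an identity of Chan and Zheng \cite{ChaZhe10}, which rests only on the submodularity of entropy, this capacity equals
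\begin{equation}\label{cap}
C(P)=\min_{\pi} I_\pi(P),
\end{equation}
where $\pi$ ranges over the partitions of $A$ into at least two sets and
\[
I_\pi(P)=\frac{\sum_{B\in\pi}H(X_B|Z)-H(X_A|Z)}{|\pi|-1}.
\]
Our proofs use only the expression (\ref{cap}).

The keys of \cite{CsiNar04} are nearly uniform and nearly secret. Ye and Narayan \cite{YeNar05} made both properties exact, for the key held by one terminal, in four binary models with additive noise; their journal paper \cite{YeNar12} extends the third model from chains to trees. They combine Wyner's syndrome code \cite{Wyn74} with a standard array, or with ``regular subsets'' of equiprobable sequences. At any fixed gap from capacity, the probability of disagreement is exponentially small.

Later work has advanced in several directions. Chou, Bloch and Abbe \cite{ChoBlo15} gave polar constructions of complexity $O(n\log n)$ for two-terminal, broadcast and certain Markov tree models, with perfect secrecy in some cases with uniform marginals. Hayashi, Tyagi and Watanabe \cite{HayTya16} found the best key length for two terminals to within $O(\log n)$. They also noted that, for a known source, one terminal can make its key exactly secret by maximal coupling. Baur and Boche \cite{BauBoc18} obtained perfect secrecy for compound sources with two terminals and one-way communication. For many terminals and an unknown source, the closest result is that of Tyagi and Watanabe \cite{TyaWat17}. Their protocol exchanges the data with an excess of order $\sqrt n$ bits for each individual sequence, and yields an approximately secret SK of average length $nC(P)-O(\sqrt{n\log n})$.

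We show that exact secrecy at all the terminals and ignorance of the source {\it together} cost only $O(\log n)$ bits. The contributions, all for finite alphabets and for problems (i) and (ii), are these.

$\bullet$ For each $n$ and $k$, one protocol gives every terminal in $A$ a $k$-bit key that is exactly uniform and exactly secret under every exchangeable source. Given that the observations have joint type $Q$, the keys agree with high probability once $nC(Q)$ exceeds $k$ by a suitable multiple of $\log n$ (Theorem 1). Thus a misjudged pmf can cause disagreement, but never leakage.

$\bullet$ No protocol with this secrecy property has a better threshold, for any type, up to $O(\log n)$ bits. Even a protocol that is designed for a known exchangeable source, and is only approximately secret, gains at most $O(\log n)$ bits at a comparable error probability. The logarithmic order cannot be reduced (Theorem 2).

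$\bullet$ For a strictly positive DMMS and rates $R$ just below $C(P)$, the best error exponent under this secrecy requirement is $\min\{D(Q\|P):C(Q)\leq R\}$, and our protocol attains it (Theorem 3).

$\bullet$ The conclusions of Theorems 1--4 of \cite{YeNar05} can be obtained for every DMMS in time $O(n)$, at a fixed gap from capacity and with only a lower bound on $C(P)$ known (Theorem 4). Here, as in \cite{YeNar05}, exactness is asserted for one terminal's key.

Several ingredients are borrowed. Raising the rates until subsets of terminals can decode each other is the idea of \cite{TyaWat17}. Our rule for doing so is a form of Edmonds' greedy algorithm \cite{Edm70}, which has been applied to data exchange with known statistics in \cite{Mil16}; we combine it with minimum entropy decoding \cite{CsiKor11}. Exact extraction by conditioning on the type goes back to Elias \cite{Eli72}. Our replacement for regular subsets is an extreme point argument of the kind used to eliminate randomization \cite{Dvo51} and to round linear programs \cite{Len90}. The converse adapts the conditional independence argument of \cite{TyaWat15}. The linear-time scheme uses concatenation \cite{For66} and the code-offset method \cite{JueWat99}.

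\section{Preliminaries}

Terminal $i$ observes ${\bf X}_i\in{\cal X}_i^n$, where ${\cal X}_i$ is finite. Put $a=|{\cal X}_1|\cdots|{\cal X}_d|$, ${\bf X}_B=({\bf X}_i,\ i\in B)$ and ${\bf X}=({\bf X}_A,{\bf Z})$. Logarithms are to base 2. The source is {\it exchangeable} if the law of ${\bf X}$ is unchanged when the same permutation of the $n$ time instants is applied at all terminals. Equivalently, its pmf is constant on each joint type class $T_Q$. Every DMMS is exchangeable.

The terminals have private randomness, independent of each other and of the source. A {\it protocol} consists of finitely many finite-valued public transmissions. Earlier transmissions determine the next speaker, whose message is a function of them and of its own observations and randomness. We write ${\bf F}$ for the transcript. Finally, each terminal $i\in A$ computes a key $K_i$ in a finite set ${\cal K}$ from ${\bf F}$, ${\bf X}_i$ and its randomness. Let $P_e$ be the probability that $K_1,\ldots,K_m$ are not all equal, and let $P_e(Q)$ be its value when ${\bf X}$ is uniform on $T_Q$.

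For fixed ${\bf x}$, the event $\{{\bf F}=f,\ K_A=\kappa_A\}$ imposes a separate condition on the randomness of each terminal. Hence its probability has the product form
\begin{equation}\label{rect}
g_0(f,{\bf z})\prod_{i\in A}g_i(f,\kappa_i,{\bf x}_i).
\end{equation}

{\bf Definition 1} (cf. \cite{HayTya16}): For a given source, a protocol yields an {\it $(\varepsilon,\delta)$-key} if some ${\cal K}$-valued random variable (rv) $K$ satisfies

$\bullet$ the agreement condition
\[
\Pr(K_i=K,\ i\in A)\geq 1-\varepsilon;
\]

$\bullet$ the security condition that the law of $(K,{\bf F},{\bf Z})$ is within total variation distance $\delta$ of the product of the uniform pmf on ${\cal K}$ and the law of $({\bf F},{\bf Z})$.

{\bf Definition 2}: The key $K_i$ is {\it universally perfect} if, for every exchangeable source on the given alphabets,
\[
I(K_i\wedge {\bf F},{\bf Z})=0 \quad\mbox{and}\quad H(K_i)=\log|{\cal K}|.
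\]

Definition 2 concerns the key that terminal $i$ actually holds. It does not require error-free agreement.

For $B\subseteq A$ and a tuple ${\bf y}_B$ of $n$-sequences, let $h({\bf y}_B)$ be $nH(X_B|Z)$ evaluated at the joint type of $({\bf y}_B,{\bf z})$. The sequence ${\bf z}$ is suppressed in this notation, and $h=0$ for $B=\emptyset$. We use the following facts from \cite{CsiKor11}.

\noindent (T1) There are at most $(n+1)^a$ joint types.

\noindent (T2) Let $B'\subseteq B$. The number of tuples that agree with ${\bf y}_B$ on $B'$, and have the same joint type with ${\bf z}$ as ${\bf y}_B$, lies between $(n+1)^{-a}2^{u}$ and $2^{u}$, where $u=h({\bf y}_B)-h({\bf y}_{B'})$.

\noindent (T3) $(n+1)^{-a}2^{-nD(Q\|P)}\leq P^n(T_Q)\leq 2^{-nD(Q\|P)}$.

Only Theorem 4 needs the next result. Time is measured on a unit-cost random access machine, with codes and tables prepared in advance.

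{\bf Lemma 1} \cite{Spi96,GurInd05}: For each $0<\gamma<1$ there are constants $\beta>0$, $\omega>1$ and an explicit infinite family of binary codes of rate at least $1-\gamma$, whose consecutive block lengths have ratio at most $\omega$, with the following property. A code of length $\nu$ in the family can be encoded, and decoded from any $\beta\nu$ or fewer bit errors, in time $O(\nu)$.

Throughout, we set
\[
\rho=\frac{1}{2(m+1)},\qquad c_m=3(m+1)6^m .
\]

\section{Main Results}

\noindent{\bf MODEL 1:} {\it The terminals observe an exchangeable source of length $n$, about which nothing else is known. Those in $A$ seek a key of a prescribed length of $k\geq1$ bits.}

We describe a protocol $\Pi_{n,k}$. Its communication is deterministic; randomness is used only in forming the keys.

\noindent{\it (i) SW data compression}: Each terminal $i\in A$ has a publicly known map $\phi_i:{\cal X}_i^n\to\{0,1\}^{\lceil n\log a\rceil}$, to be chosen in Section IV. It discloses a growing prefix of $\phi_i({\bf x}_i)$. Let $r_i$, initially 0, be the current length of that prefix, and let $r(B)=\sum_{i\in B}r_i$.

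A {\it candidate} of terminal $i$ is a tuple ${\bf y}_B$, with $i\in B\subseteq A$ and ${\bf y}_i={\bf x}_i$, such that $\phi_j({\bf y}_j)$ begins with the $r_j$ bits disclosed by terminal $j$, for every $j\in B$. Its {\it slack} at level $\lambda$ is
\begin{equation}\label{slack}
\sigma({\bf y}_B)=h({\bf y}_B)-r(B)-k-(m+1-|B|)\lambda .
\end{equation}
The communication proceeds as follows.
\begin{enumerate}
\item The terminals outside $A$ reveal ${\bf z}$, and each $i\in A$ announces $h({\bf x}_i)$. The level $\lambda$ is set to the largest of $1,2,4,\ldots$ satisfying $k+m\lambda\leq\min_i h({\bf x}_i)$. If there is none, go to step 4.
\item For $i=1,\ldots,m$ in turn, terminal $i$ finds the smallest slack $s$ among its candidates and discloses the next $\max\{0,\lfloor s\rfloor\}$ bits of $\phi_i({\bf x}_i)$.
\item Terminal 1 announces whether it has a candidate ${\bf y}_A$ with $\sigma({\bf y}_A)<m$. If so, or if $\lambda=1$, go to step 4. Otherwise halve $\lambda$ and return to step 2.
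\item Terminal $i$ takes as its estimate $L_i$ of ${\bf x}_A$ its candidate ${\bf y}_A$ of smallest $h({\bf y}_A)$, breaking ties lexicographically.
\end{enumerate}
Since ${\bf x}_i$ alone is a candidate, $r_i$ never exceeds $h({\bf x}_i)\leq n\log a$. There are $O(\log n)$ passes through steps 2 and 3. Note that ${\bf F}$ includes ${\bf Z}$.

\noindent{\it (ii) Key construction}: Let ${\cal K}=\{0,1\}^k$, and let ${\cal L}$ be the set of all tuples ${\bf y}_A$. For a transcript $f$, a terminal $i\in A$, a type $Q$ and $l\in{\cal L}$, put
\[
w^f_{i,Q}(l)=\left|\{{\bf x}\in T_Q:\ {\bf F}({\bf x})=f,\ L_i({\bf x})=l\}\right| .
\]
Consider the stochastic matrices $W(\kappa|l)$ from ${\cal L}$ to ${\cal K}$ such that
\begin{equation}\label{lp}
\sum_{l}w^f_{i,Q}(l)W(\kappa|l)=2^{-k}\sum_l w^f_{i,Q}(l)
\end{equation}
for all $i$, $Q$ and $\kappa$. They form a bounded polytope, which contains the constant matrix $2^{-k}$. Fix a vertex $W_f$ of it. Terminal $i$ draws $K_i$ from $W_{\bf F}(\cdot|L_i)$, using its private randomness.

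If the $w^f_{i,Q}$ were indicators of disjoint sets, one could solve (\ref{lp}) by cutting each set into groups of size $2^k$ and randomizing on the remainder. That is the regular subset construction of \cite{YeNar05}. A vertex serves the same purpose for arbitrary overlapping weights, including those created by decoding errors.

\noindent{\it (iii) Key criteria}: The first theorem gives the performance of $\Pi_{n,k}$, and the second shows that it is nearly optimal.

{\bf Theorem 1}: For all $n,k\geq 1$, the maps $\phi_i$ can be chosen so that each of the keys $K_1,\ldots,K_m$ of $\Pi_{n,k}$ is universally perfect and, for every joint type $Q$,
\begin{equation}\label{ach}
P_e(Q)\leq c_m(n+1)^{2a}\,2^{-\rho\,(nC(Q)-k)} .
\end{equation}

From now on, $\Pi_{n,k}$ uses these maps.

{\bf Theorem 2}: (a) Every protocol in which $K_1$ is a universally perfect $k$-bit key satisfies, for every joint type $Q$,
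\[
1-P_e(Q)\leq (m+1)(n+1)^a\,2^{-(k-nC(Q))/2}.
\]

(b) There is a constant $c$, depending only on $m$ and $a$, with the following property. Suppose that some protocol yields an $(\varepsilon,\delta)$-key with range ${\cal K}$ for a given exchangeable source of length $n$. Then for every integer $k$ with
\[
1\leq k\leq\log|{\cal K}|-c\log(n+1),
\]
the protocol $\Pi_{n,k}$ has $P_e\leq\varepsilon+\delta+1/n$ for that source.

(c) Let $m=d=2$, with binary alphabets, and let ${\bf X}_1={\bf X}_2$ consist of $n$ independent fair bits. Every protocol in which $K_1$ is a universally perfect $k$-bit key has $1-P_e\leq 2^{n-k}/\sqrt n$ for this source.

{\it Remarks}: The source in (c) has a $(0,0)$-key of $n$ bits, so the loss in (b) cannot be $o(\log n)$. Also, exchangeability in Definition 2 cannot be replaced by independence across time. That class contains every constant source. For a constant source, (\ref{rect}) makes $K_1$ and $K_2$ independent given ${\bf F}$, so they would agree with probability $2^{-k}$ on every input.

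\medskip
\noindent{\bf MODEL 2:} {\it The terminals observe a DMMS with an unknown pmf $P$. Those in $A$ seek a key of a prescribed rate $R>0$ with the smallest possible probability of disagreement.}

\noindent{\it (i), (ii) SW data compression and key construction}: The terminals run $\Pi_{n,k}$ with $k=\lceil nR\rceil$.

\noindent{\it (iii) Key criteria}: With $|t|^+=\max\{t,0\}$, define
\begin{equation}\label{eta}
\eta(R,P)=\min_Q\left[D(Q\|P)+\rho\,|C(Q)-R|^+\right],
\end{equation}
where $Q$ ranges over all pmfs.

{\bf Theorem 3}: (a) For every $P$ with $C(P)>R$, we have $\eta(R,P)>0$, and the universally perfect keys above satisfy
\[
P_e\leq 2c_m(n+1)^{3a}\,2^{-n\eta(R,P)} .
\]

(b) Let $P$ be strictly positive, with $C(P)>0$. There is an $R_0$, $0<R_0<C(P)$, such that for $R_0<R<C(P)$,
\[
\eta(R,P)=\min\{D(Q\|P):\ C(Q)\leq R\}.
\]
For these rates, every sequence of protocols in which $K_1$ is a universally perfect key of $\lceil nR\rceil$ bits satisfies
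\[
\limsup_{n\to\infty}\ -\frac1n\log P_e\leq\eta(R,P),
\]
even if the protocols are designed for $P$.

{\it Remark}: The four models of \cite{YeNar05}, with positive crossover probabilities, all meet the hypothesis of (b).

\medskip
\noindent{\bf MODEL 3:} {\it Numbers $R>0$ and $\Delta>0$ are given. The terminals observe a DMMS of which they know only that $C(P)\geq R+\Delta$. Those in $A$ seek a key of rate at least $R$ in time proportional to $n$.}

Choose $0<\gamma<1$ with $(1-\gamma)^2(R+\Delta/2)>R$. Take $\beta$ and $\omega$ from Lemma 1, and put $\tau=\beta\gamma/(2\omega)$. Fix an integer $b$ such that, with $k_b=\lceil b(R+\Delta/2)\rceil$, the protocol $\Pi_{b,k_b}$ has $P_e\leq\tau$ for every DMMS with $C(P)\geq R+\Delta$. Section IV shows that $b$ exists. It does not depend on $n$ or $P$.

\noindent{\it (i) SW data compression}: The terminals form $N=\lfloor n/b\rfloor$ blocks of length $b$ and run $\Pi_{b,k_b}$ in each, with independent randomness. Terminal $i\in A$ joins its block keys into a string ${\bf U}_i$ of length $\ell=Nk_b$.

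\noindent{\it (ii) Key construction}: Let $\nu$ be the largest block length in Lemma 1 that does not exceed $\gamma\ell$. Each ${\bf U}_i$ is cut into $\lfloor\ell/\nu\rfloor$ segments of length $\nu$, and the rest is discarded. For each segment, terminal 1 draws a uniform message of the code and broadcasts the modulo 2 sum of its codeword and that segment of ${\bf U}_1$. These messages together form $K_1$. Every other terminal $i\in A$ adds its own segments to the broadcast words and decodes, obtaining $K_i$.

\noindent{\it (iii) Key criteria}: We count a uniform draw from a fixed finite set as one operation.

{\bf Theorem 4}: There are $\eta'>0$ and $n_0$, depending only on $R$, $\Delta$, $m$ and the alphabets, such that the following holds for $n\geq n_0$. The protocol above runs in time $O(n)$. Under every exchangeable source,
\[
I(K_1\wedge{\bf F},{\bf Z})=0,\qquad H(K_1)=\log|{\cal K}|\geq nR .
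\]
Under every DMMS with $C(P)\geq R+\Delta$,
\[
\Pr(K_1=\cdots=K_m)\geq 1-2^{-n\eta'} .
\]

{\it Remark}: The tables for $\Pi_{b,k_b}$ grow exponentially with $b$, so Theorem 4 makes no claim of practicality for small $\Delta$. We do not know whether all $m$ keys can be made universally perfect in linear time at these rates.

\section{Proofs of Theorems 1--4}

{\bf Proof of Theorem 1}: There are four parts.

{\it 1) Properties of $W_f$.} An exchangeable pmf takes a constant value $\mu_Q$ on each $T_Q$. By (\ref{lp}), whatever the maps $\phi_i$,
\begin{align*}
\Pr({\bf F}=f,K_i=\kappa)&=\sum_Q\mu_Q\sum_l w^f_{i,Q}(l)W_f(\kappa|l)\\
&=2^{-k}\Pr({\bf F}=f).
\end{align*}
As ${\bf F}$ includes ${\bf Z}$, each $K_i$ is universally perfect.

Let $\Lambda_f$ be the set of $l$ for which $W_f(\cdot|l)$ is not a point mass. The polytope is defined by nonnegativity, $|{\cal L}|$ row sums, and at most $m(n+1)^a2^k$ equations (\ref{lp}). A vertex has no more positive entries than there are equations. Indeed, otherwise a nonzero solution of the homogeneous equations would be supported on those entries, and a small multiple of it could be both added and subtracted. Every row has a positive entry, and each row in $\Lambda_f$ has at least two. Therefore
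\begin{equation}\label{few}
|\Lambda_f|\leq m(n+1)^a2^k .
\end{equation}
If $L_1=\cdots=L_m\notin\Lambda_{\bf F}$, the keys agree.

{\it 2) The ideal run.} If $nC(Q)<k+m+1$, the right side of (\ref{ach}) exceeds 1. Call the remaining types {\it admissible}. Fix an admissible $Q$ and ${\bf x}\in T_Q$.

The {\it ideal run} is the execution of steps 1--3 in which only the true tuples ${\bf x}_B$ count as candidates. Its successive states $(\lambda,r_1,\ldots,r_m)$ depend only on the numbers $h({\bf x}_B)$. They are thus determined by $Q$, and do not depend on the $\phi_i$. Write $\sigma(B)=\sigma({\bf x}_B)$.

Let $\lambda^\circ\geq1$ be the largest power of two with
\begin{equation}\label{lam}
k+(m+1)\lambda^\circ\leq nC(Q).
\end{equation}
Then $\lambda^\circ>\rho(nC(Q)-k)$. The partition $\{\{i\},A\setminus\{i\}\}$ gives $nC(Q)\leq h({\bf x}_i)$. So the run starts at a level of at least $\lambda^\circ$.

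Throughout the run,
\begin{equation}\label{inv}
\sigma(B)\geq0\quad\mbox{for all nonempty }B\subseteq A .
\end{equation}
This holds initially because $h({\bf x}_B)\geq h({\bf x}_i)\geq k+m\lambda$ for $i\in B$. The turn of terminal $i$ lowers only the slacks of sets containing $i$, and by at most their minimum. Halving $\lambda$ raises every slack.

We claim that if the run reaches the level $\lambda^\circ$, then $\sigma(A)<m$ at the end of that pass. After the turn of terminal $i$, some set $B_i\ni i$ has $\sigma(B_i)<1$, and later turns in the pass cannot raise this slack. If two sets $B,B'$ intersect, then submodularity of entropy and (\ref{inv}) give
\begin{align*}
\sigma(B\cup B')&\leq\sigma(B)+\sigma(B')-\sigma(B\cap B')\\
&\leq\sigma(B)+\sigma(B').
\end{align*}
Starting from the list $B_1,\ldots,B_m$, repeatedly replace two intersecting members by their union. This ends in a partition $\pi$ of $A$ with $\sum_{B\in\pi}\sigma(B)<m$. If $\pi=\{A\}$, the claim is proved. Otherwise, by (\ref{slack}), (\ref{cap}) and (\ref{lam}),
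\begin{align*}
&\sum_{B\in\pi}\sigma(B)-\sigma(A)\\
&\quad=(|\pi|-1)\left[nI_\pi(Q)-k-(m+1)\lambda^\circ\right]\geq0,
\end{align*}
and the claim follows again.

Consequently, the ideal run ends by passing the test in step 3, at a level
\begin{equation}\label{stop}
\lambda_Q\geq\lambda^\circ>\rho(nC(Q)-k).
\end{equation}
By (\ref{inv}) with $B=A$, the total number $r_Q$ of disclosed bits satisfies
\begin{equation}\label{total}
r_Q\leq h({\bf x}_A)-k-\lambda_Q .
\end{equation}

{\it 3) The actual run.} Call ${\bf x}\in T_Q$ {\it bad} if, at some state of the ideal run, there are sets $\emptyset\neq B'\subsetneq B\subseteq A$ and a tuple ${\bf y}_B$ with these properties: ${\bf y}_{B'}={\bf x}_{B'}$; for each $j\in B\setminus B'$, ${\bf y}_j\neq{\bf x}_j$ and the first $r_j$ bits of $\phi_j({\bf y}_j)$ and $\phi_j({\bf x}_j)$ coincide; and
\begin{equation}\label{bad}
h({\bf y}_B)-h({\bf x}_{B'})\leq r(B\setminus B')-\lambda+m .
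\end{equation}

Suppose that ${\bf x}$ is not bad. At a state of the ideal run, let ${\bf y}_B\neq{\bf x}_B$ be a candidate of terminal $i$, and let $B'=\{j\in B:{\bf y}_j={\bf x}_j\}$. Then $i\in B'$ and (\ref{bad}) fails. Hence
\begin{align*}
\sigma({\bf y}_B)&>\sigma(B')-\lambda+m+|B\setminus B'|\lambda\\
&\geq\sigma(B')+m\ \geq\ m .
\end{align*}
Since ${\bf x}_{B'}$ is also a candidate of terminal $i$, a false candidate never attains the minimum in step 2. Nor does it pass the test in step 3. By induction on the turns, the actual run coincides with the ideal run. At the end, ${\bf x}_A$ has slack below $m$ and every false candidate has slack above $m$. So $L_i={\bf x}_A$ for all $i\in A$.

Now draw all the bits of all the values $\phi_j({\bf y}_j)$ independently and uniformly. Fix ${\bf x}$, a state, and a pair $(B',B)$. By (T1) and (T2), at most $(n+1)^a2^{r(B\setminus B')-\lambda+m}$ tuples extending ${\bf x}_{B'}$ satisfy (\ref{bad}). Each one that differs from ${\bf x}_B$ at every $j\in B\setminus B'$ has matching prefixes with probability $2^{-r(B\setminus B')}$. There are at most $3^m$ pairs $(B',B)$ and $m+1$ states per pass, and the levels are distinct integers no smaller than $\lambda_Q$. Thus ${\bf x}$ is bad with probability at most
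\[
2(m+1)6^m(n+1)^a2^{-\lambda_Q}.
\]
Let $e_Q$ be the fraction of bad sequences in $T_Q$. By (T1), the sum of $2^{\lambda_Q}e_Q$ over the admissible types has expectation at most $2(m+1)6^m(n+1)^{2a}$. We fix maps $\phi_i$ for which the sum is no larger than this. Then, for every admissible $Q$,
\begin{equation}\label{eq}
e_Q\leq2(m+1)6^m(n+1)^{2a}2^{-\lambda_Q}.
\end{equation}

{\it 4) The randomized rows.} Fix an admissible $Q$ and a sequence ${\bf z}$ of the corresponding marginal type. For the sequences $({\bf x}_A,{\bf z})\in T_Q$ that are not bad, everything in the transcript except the $r_Q$ disclosed bits is determined by $Q$ and ${\bf z}$. These sequences therefore produce at most $2^{r_Q}$ transcripts. By (\ref{few}), at most $m(n+1)^a2^{k+r_Q}$ of them have ${\bf x}_A\in\Lambda_{\bf F}$.

By (T2), at least $(n+1)^{-a}2^{h({\bf x}_A)}$ sequences in $T_Q$ have this ${\bf z}$. So, by (\ref{total}), the fraction that are not bad but have ${\bf x}_A\in\Lambda_{\bf F}$ is at most $m(n+1)^{2a}2^{-\lambda_Q}$. Adding (\ref{eq}) and using (\ref{stop}) proves (\ref{ach}). \hfill$\blacksquare$

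\medskip
The converse rests on the following lemma, in which no secrecy is assumed.

{\bf Lemma 2}: Fix any protocol, a type $Q$, and a number $0<\theta\leq2^{-nC(Q)}$. There are sets $S_Q(f,{\bf z})\subseteq{\cal K}$, each of size at most $m/\theta$, such that for ${\bf X}$ uniform on $T_Q$,
\[
\Pr\left(K_1=\cdots=K_m\notin S_Q({\bf F},{\bf Z})\right)\leq(n+1)^a\,\theta\,2^{nC(Q)} .
\]

{\it Proof}: Let $\pi$ attain $C(Q)$, and put $p=|\pi|$. Define an auxiliary source $\tilde\mu$ as follows. The sequence ${\bf Z}$ is uniform on its marginal type class. Given ${\bf Z}$, the tuples ${\bf X}_B$, $B\in\pi$, are independent, and each is uniform among the tuples whose joint type with ${\bf Z}$ is the corresponding marginal of $Q$. By (T2), the uniform pmf on $T_Q$ is bounded pointwise by
\begin{equation}\label{dom}
(n+1)^a\,2^{(p-1)nC(Q)}\,\tilde\mu .
\end{equation}
The same bound then holds between the two joint laws of the source, transcript and keys.

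Pick one terminal in each $B\in\pi$. Under $\tilde\mu$, the keys of these $p$ terminals are conditionally independent given $({\bf F},{\bf Z})$, by (\ref{rect}). Let $q_B(\kappa|f,{\bf z})$ be their conditional pmfs, and put
\[
S_Q(f,{\bf z})=\{\kappa:\ q_B(\kappa|f,{\bf z})>\theta\mbox{ for some }B\in\pi\}.
\]
(Take the empty set if $(f,{\bf z})$ has probability zero under $\tilde\mu$.) This set has at most $p/\theta$ elements. Under $\tilde\mu$, the conditional probability that all keys agree on a value outside it is at most
\[
\sum_{\kappa\notin S_Q(f,{\bf z})}\ \prod_{B\in\pi}q_B(\kappa|f,{\bf z})\leq\theta^{p-1}.
\]
By (\ref{dom}), the probability in the lemma is at most $(n+1)^a(\theta2^{nC(Q)})^{p-1}$. The assertion follows since $p\geq2$ and $\theta2^{nC(Q)}\leq1$. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem 2}: (a) We may assume $k\geq nC(Q)$. Apply Lemma 2 with $\theta=2^{-(k+nC(Q))/2}$. The uniform law on $T_Q$ is exchangeable, so under it $K_1\in S_Q({\bf F},{\bf Z})$ with probability at most $m2^{-k}/\theta$. Hence
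\[
1-P_e(Q)\leq\left[m+(n+1)^a\right]2^{-(k-nC(Q))/2}.
\]

(b) Put $k^*=\log|{\cal K}|$, $u=\log[2n(m+1)(n+1)^a]$ and $\theta=2^{u-k^*}$. Call a type $Q$ {\it low} if $nC(Q)\leq k^*-2u$. For such a type, $\theta2^{nC(Q)}\leq2^{-u}$. Apply Lemma 2 to the given protocol, and let $S(f,{\bf z})$ be the union of the sets $S_Q(f,{\bf z})$ over the low types. It has at most $m(n+1)^a2^{k^*-u}$ elements. The rv $K$ of Definition 1 therefore satisfies
\[
\Pr(K\in S({\bf F},{\bf Z}))\leq\delta+m(n+1)^a2^{-u}.
\]
Given its type, an exchangeable source is uniform on the type class. So, by Lemma 2, the probability that the type is low and all keys agree on a value outside $S({\bf F},{\bf Z})$ is at most $(n+1)^a2^{-u}$. All keys equal $K$ except with probability at most $\varepsilon$. It follows that
\[
\Pr(\mbox{the type of ${\bf X}$ is low})\leq\varepsilon+\delta+\frac1{2n}.
\]
Choose $c=c(m,a)$ so that, for all $n\geq1$,
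\[
c\log(n+1)\geq2u+\rho^{-1}\log\left[2nc_m(n+1)^{2a}\right].
\]
For a type that is not low, $nC(Q)-k>c\log(n+1)-2u$. By (\ref{ach}), the protocol $\Pi_{n,k}$ then has $P_e(Q)\leq1/(2n)$. Averaging over the types proves (b).

(c) The types that occur have $T_Q=\{({\bf y},{\bf y}):{\bf y}\in T\}$, where $T$ is a binary type class. The uniform pmf on $T_Q$ is at most $|T|$ times the uniform pmf on $T\times T$. The latter source is exchangeable, so under it $K_1$ is uniform given ${\bf F}$. By (\ref{rect}), $K_1$ is also conditionally independent of $K_2$, and so the keys agree with probability $2^{-k}$. Therefore
\[
1-P_e(Q)\leq|T|2^{-k}\leq\binom{n}{\lfloor n/2\rfloor}2^{-k}\leq\frac{2^{n-k}}{\sqrt n}.
\]
Averaging over the types completes the proof. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem 3}: (a) The function $C$ is continuous, so the minimum in (\ref{eta}) is attained. Its two terms cannot vanish together when $C(P)>R$, and thus $\eta(R,P)>0$. From (\ref{ach}), $P_e(Q)\leq1$ and $k\leq nR+1$, we get
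\[
P_e(Q)\leq2c_m(n+1)^{2a}2^{-n\rho|C(Q)-R|^+}.
\]
Multiply by $P^n(T_Q)$, sum over $Q$, and use (T1) and (T3).

(b) Each $I_\pi$ is smooth on the strictly positive pmfs. Its derivative at $P$ in a direction $v$ with $\sum v=0$ is
\[
\frac{1}{|\pi|-1}\sum_{x_A,z}v(x_A,z)\log\frac{P(x_A|z)}{\prod_{B\in\pi}P(x_B|z)} .
\]
The ratio inside the logarithm is not constant. If it were, summing over $x_A$ would show that the constant is 1, giving $I_\pi(P)=0$ and contradicting $C(P)>0$. Hence for each $\pi$ there is a direction $v_\pi$ in which this derivative is negative.

The derivative of $D(\cdot\|P)$ at $P$ is zero in all such directions. So $P$ has an open neighborhood ${\cal N}$ of strictly positive pmfs on which, for every $\pi$, both $I_\pi$ and $D(\cdot\|P)+\rho I_\pi$ have negative derivatives along $v_\pi$. By Pinsker's inequality, we can choose $0<R_0<C(P)$ such that $D(Q\|P)\leq\rho(C(P)-R_0)$ implies $Q\in{\cal N}$.

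Let $R_0<R<C(P)$, let $Q^*$ attain (\ref{eta}), and let $\pi$ attain $C(Q^*)$. Comparison with $Q=P$ shows that $Q^*\in{\cal N}$. If $I_\pi(Q^*)>R$, a small step along $v_\pi$ would lower the objective in (\ref{eta}). Thus $C(Q^*)\leq R$ and $\eta(R,P)=D(Q^*\|P)$. Every $Q$ with $C(Q)\leq R$ has $D(Q\|P)\geq\eta(R,P)$, so the stated formula holds.

For small $s>0$, the pmf $Q_s=Q^*+sv_\pi$ has $C(Q_s)<R$. Take types $Q^{(n)}\to Q_s$. For any protocols as in the theorem, Theorem 2(a) gives $P_e(Q^{(n)})\to1$. By (T3),
\[
\limsup_{n\to\infty}\ -\frac1n\log P_e\leq D(Q_s\|P).
\]
Letting $s\to0$ completes the proof. \hfill$\blacksquare$

\medskip
{\bf Proof of Theorem 4}: We first show that $b$ exists. By the uniform continuity of $C$ and Pinsker's inequality, there is a $\xi>0$ such that, for all $P$ and $Q$, $D(Q\|P)\leq\xi$ implies $C(Q)\geq C(P)-\Delta/4$. When $C(P)\geq R+\Delta$, it follows from (\ref{ach}), (T1) and (T3) that $\Pi_{b,k_b}$ has
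\[
P_e\leq(b+1)^a2^{-b\xi}+c_m(b+1)^{2a}2^{-\rho(b\Delta/4-1)}.
\]
This bound does not involve $P$ and tends to 0 as $b\to\infty$.

{\it Secrecy and uniformity.} Take any exchangeable source. Condition on the joint types of the $N$ blocks and on the unused samples. The blocks are then independent, each uniform on its type class. By Theorem 1, in every block the key of terminal 1 is uniform and independent of the transcript of that block. Hence ${\bf U}_1$ is uniform given ${\bf Z}$ and all the block transcripts. This holds under each conditioning, and so it also holds unconditionally. The final broadcast adds disjoint segments of ${\bf U}_1$ to a function of the independently drawn $K_1$. It is therefore uniform and independent of $K_1$, ${\bf Z}$ and the block transcripts taken together. Thus $K_1$ is uniform and independent of $({\bf F},{\bf Z})$.

{\it Rate.} For large $n$ we have $\gamma\ell/\omega\leq\nu\leq\gamma\ell$. The key length is at least
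\[
(1-\gamma)(\ell-\nu)\geq(1-\gamma)^2(n-b)(R+\Delta/2),
\]
which is at least $nR$ for large $n$.

{\it Agreement.} For a DMMS with $C(P)\geq R+\Delta$, disagreements occur independently in the blocks, each with probability at most $\tau$. By Hoeffding's inequality, more than $2\tau N$ blocks have a disagreement with probability at most $e^{-2\tau^2N}$. Outside this event, each ${\bf U}_i$ differs from ${\bf U}_1$ in at most
\[
2\tau\ell=\beta\gamma\ell/\omega\leq\beta\nu
\]
positions, so every terminal decodes every segment correctly. Since $N\geq n/(2b)$ for $n\geq b$, we may take $\eta'=\tau^2/b$.

{\it Time.} As $b$ is fixed, each run of $\Pi_{b,k_b}$ needs a bounded number of table look-ups. The equations (\ref{lp}) have rational coefficients, so the finitely many matrices $W_f$ are rational. Sampling from any of their rows thus takes one uniform draw from a fixed finite set. By Lemma 1, encoding and decoding all the segments takes time $O(\ell)=O(n)$. \hfill$\blacksquare$

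\end{document}
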